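# A SHORT CONVERGENCE PROOF OF THE PARALLEL PROJECTION METHOD FOR SEMI-ALGEBRAIC SETS UNDER THE YAMAGISHI–YAMADA CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel projection method (PPM) seeks a common point of finitely many closed sets by averaging nearest points. A theorem of Yamagishi and Yamada states that, for closed semi-algebraic subsets of $\mathbb R^n$ satisfying their special feasibility condition, PPM converges to a common point from every initial point. We give a short proof whose only input from real algebraic geometry is the Tarski–Seidenberg theorem. It uses no Łojasiewicz-type inequality, subdifferential, stratification or local convergence theorem. Instead, one quadratic inequality, applied twice, compares the steps of PPM with the chords of a bounded semi-algebraic curve. Under the same assumptions, the proof also gives a uniform bound on the total length of the sequence. For completeness, we prove their other three theorems as well.

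**Index Terms**— Nonconvex feasibility problem, parallel projection method, semi-algebraic set, talweg, finite length

## 1. INTRODUCTION

Many estimation tasks ask for a vector that meets several constraints at once. Given nonempty closed subsets $S_1,\dots,S_p$ of a finite dimensional real Hilbert space $\mathcal H$, the problem is to

$$\text{find } x_*\in\bigcap_{i=1}^p S_i. \tag{1}$$

Write $P_S(x)$ for the set of points of $S$ nearest to $x$. The parallel projection method (PPM), also called the method of averaged projections, is the following iteration.

> **PPM.** Fix $x^{(0)}\in\mathcal H$ and weights $w_i>0$ with $\sum_{i=1}^p w_i=1$. For $k=0,1,\dots$:
>
> **Step 1.** Take any $y_i^{(k)}\in P_{S_i}(x^{(k)})$ for each $i$.
>
> **Step 2.** Put $x^{(k+1)}=\sum_{i=1}^p w_i y_i^{(k)}$.

For convex sets with a common point, convergence to a solution of (1) is classical [1]. For nonconvex sets, much of the theory is local [2, 3]. Yamagishi and Yamada [4] obtained global statements under the special feasibility condition

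$$\bigcap_{i=1}^p \operatorname{Inc}(S_i)\neq\emptyset, \tag{2}$$

where

$$\operatorname{Inc}(S):=\{z\in S\mid \langle x-y,z-y\rangle\le 0\ \text{ for all } x\in\mathcal H,\ y\in P_S(x)\}. \tag{3}$$

Their applications to sparse and low-rank matrices rest on their main result, Theorem 4: if (2) holds and the sets are semi-algebraic, then every PPM sequence converges to a solution of (1).

The proofs are omitted in [4]. The indicated route is to find a feasible cluster point and then use a local analysis, which for semi-algebraic sets is that of Noll and Rondepierre [3]. The shortest earlier route that we know uses the general convergence theory of descent methods [5, 6]. Both routes depend on the nonsmooth Kurdyka–Łojasiewicz (KL) inequality [7, 8], which contains the main difficulty. Lewis and Tian [9] give a brief proof of that inequality, reducing it to the smooth case by stratification.

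In this paper, we prove the theorem without quoting or reproving the KL inequality. On each level set of the weighted sum of squared distances, within a ball containing the iterates, we mark a point from which PPM can take its shortest step. The proof then consists of two observations:

1. the marked points form a bounded semi-algebraic curve, whose variation is finite by a count of polynomial roots;
2. the length of the PPM sequence is at most four times this variation.

The curve is a version of the *talweg*, or valley line, which appears in Kurdyka's proof of his inequality [7]. The closest earlier work is that of D'Acunto and Kurdyka [10], who bound the length of continuous gradient trajectories by the length of a talweg; see [11, 12] for nonsmooth developments. Our contribution is a direct discrete comparison, inequality (11) below, which we have not found in the literature. It requires no differentiability of the objective, and it does not even require the curve to be continuous.

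Theorems 1–4 are numbered as in [4]. The proofs of Theorems 1–3 use standard arguments, for which we claim no novelty.

## 2. PRELIMINARIES

Let $d(u,S):=\min_{y\in S}\|u-y\|$ and

$$f(u):=\sum_{i=1}^p w_i\,d(u,S_i)^2. \tag{4}$$

The function $f$ is continuous, and its zero set is $\bigcap_i S_i$. We call $u\to u^+$ a *step* if $u^+=\sum_i w_iy_i$ for some $y_i\in P_{S_i}(u)$. The first lemma is the familiar quadratic majorization of $f$.

**Lemma 1** (Quadratic upper bound). *For every step $u\to u^+$ and every $v\in\mathcal H$,*

$$f(v)-f(u)\le\|v-u^+\|^2-\|u-u^+\|^2. \tag{5}$$

*Proof.* Expanding the squares shows that $\sum_i w_i\|v-y_i\|^2-\|v-u^+\|^2$ does not depend on $v$. It therefore equals its value at $v=u$, namely $f(u)-\|u-u^+\|^2$. Since $y_i\in S_i$, we also have $f(v)\le\sum_i w_i\|v-y_i\|^2$. ∎

A subset of $\mathbb R^n$ is *semi-algebraic* if it is a finite union of sets, each defined by finitely many polynomial equations and strict inequalities. In particular, membership in it is determined by the signs ($-$, $0$ or $+$) of finitely many polynomials. We quote one textbook result.

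**Fact 1** (Tarski–Seidenberg [13, Sect. 2.2]). *A set defined by a first-order formula is semi-algebraic. Here a first-order formula is built from finitely many real polynomial equations and inequalities by logical connectives and by the quantifiers $\exists,\forall$ over real variables.*

The second lemma is the classical computation of variation by counting level crossings, as in Banach's indicatrix formula.

**Lemma 2** (Finite variation). *Let $D\subset\mathbb R$ and $h:D\to[a,b]$. Suppose that membership in*

$$E:=\{(t,c)\in\mathbb R^2\mid t\in D,\ c<h(t)\}$$

*is determined by the signs of finitely many polynomials whose degrees add up to at most $N$. Then, for every nonincreasing sequence $(t_k)$ in $D$,*

$$\sum_{k=0}^\infty|h(t_k)-h(t_{k+1})|\le 2N(b-a). \tag{6}$$

*Proof.* Let $\chi$ be the $\{0,1\}$-valued indicator of $E$, and fix $c$. Those polynomials that do not vanish identically in $t$ have at most $N$ real roots in total. So $\mathbb R$ splits into at most $2N+1$ points and open intervals, on each of which $\chi(\cdot,c)$ is constant. Since $(t_k)$ is monotone, $\chi(t_k,c)$ changes value at most $2N$ times. Hence, for every $m$,

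$$\sum_{k=0}^m|h(t_k)-h(t_{k+1})|=\int_a^b\sum_{k=0}^m|\chi(t_k,c)-\chi(t_{k+1},c)|\,dc\le 2N(b-a).\qquad ∎$$

## 3. ASYMPTOTIC BEHAVIOR OF PPM

Throughout this section, $(x^{(k)})_{k=0}^\infty$ is generated by PPM, with arbitrary initial point, weights and choices of nearest points.

### 3.1. Basic Properties

**Theorem 1** (Distances to the sets). *Assume (2). For every $z\in\bigcap_i\operatorname{Inc}(S_i)$ and every $k$,*

$$\|x^{(k+1)}-z\|^2\le\|x^{(k)}-z\|^2-\sum_{i=1}^p w_i\|x^{(k)}-y_i^{(k)}\|^2. \tag{7}$$

*Consequently, the sequence is bounded and $d(x^{(k)},S_i)\to0$ for each $i$.*

**Theorem 2** (Cluster points). *Assume (2). A point is a cluster point of some PPM sequence if and only if it lies in $\bigcap_i S_i$.*

*Proof of Theorems 1 and 2.* Expanding $\|(x-y)-(z-y)\|^2$ gives

$$\langle x-y,z-y\rangle\le0\ \Longrightarrow\ \|y-z\|^2\le\|x-z\|^2-\|x-y\|^2. \tag{8}$$

Apply this with $x=x^{(k)}$ and $y=y_i^{(k)}$, and average with the weights $w_i$. Convexity of $\|\cdot-z\|^2$ yields (7). Summing (7) gives $\sum_k f(x^{(k)})\le\|x^{(0)}-z\|^2$, so $f(x^{(k)})\to0$. This proves Theorem 1.

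By continuity, $f$ vanishes at every cluster point. Conversely, PPM started at a point of $\bigcap_i S_i$ stays at that point. ∎

### 3.2. Global Convergence

**Theorem 3** (Finite unions of convex sets). *Assume (2), and let each $S_i$ be a finite union of closed convex sets. Then $(x^{(k)})$ converges to a point of $\bigcap_i S_i$.*

**Theorem 4** (Semi-algebraic sets). *Assume (2), and let each $S_i\subset\mathcal H=\mathbb R^n$ be closed and semi-algebraic. Then $\sum_k\|x^{(k+1)}-x^{(k)}\|<\infty$, and $(x^{(k)})$ converges to a point of $\bigcap_i S_i$.*

Theorem 3 is not needed for Theorem 4. Its proof uses the known device of discarding the convex pieces that miss a cluster point; compare [14, 15, 16].

*Proof of Theorem 3.* By Theorems 1 and 2, the sequence has a cluster point $x_*\in\bigcap_iS_i$. Choose $\varepsilon>0$ so that the closed ball of radius $2\varepsilon$ about $x_*$ meets only those convex pieces that contain $x_*$.

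Suppose that $\|x^{(k)}-x_*\|\le\varepsilon$. Then $\|y_i^{(k)}-x^{(k)}\|\le\varepsilon$, so $y_i^{(k)}$ lies in a piece $C\subset S_i$ containing $x_*$. It is the projection of $x^{(k)}$ onto the convex set $C$, whence $\langle x^{(k)}-y_i^{(k)},x_*-y_i^{(k)}\rangle\le0$. By (8) and averaging, $\|x^{(k+1)}-x_*\|\le\|x^{(k)}-x_*\|$.

Thus $\|x^{(k)}-x_*\|$ is eventually nonincreasing. It has a subsequence tending to zero, so it tends to zero. ∎

*Proof of Theorem 4.* By Theorem 1, the sequence lies in a closed ball $B$. Put

$$t_k:=f(x^{(k)}),\qquad s_k:=\|x^{(k+1)}-x^{(k)}\|.$$

Lemma 1 with $u=x^{(k)}$ and $v=u^+=x^{(k+1)}$ gives

$$s_k^2\le t_k-t_{k+1}. \tag{9}$$

Hence the nonnegative sequence $(t_k)$ is nonincreasing, and $s_k\to0$.

*(i) The curve of shortest steps.* For $t\in\mathbb R$, let

$$K_t:=\{(\|u^+-u\|,\,u)\mid u\in B,\ f(u)=t,\ u\to u^+\text{ is a step}\}\subset\mathbb R^{1+n}.$$

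This set is compact. Indeed, it is a continuous image of the closed bounded set of tuples $(u,y_1,\dots,y_p)$ with $u\in B$, $f(u)=t$, $y_i\in S_i$ and $\|u-y_i\|=d(u,S_i)$.

For $t\in D:=\{t\mid K_t\ne\emptyset\}$, let $(\sigma(t),\gamma(t))$ be the lexicographically least point of $K_t$, obtained by minimizing the $n+1$ coordinates in turn. Since $(s_k,x^{(k)})\in K_{t_k}$, we have $t_k\in D$ and $\sigma(t_k)\le s_k$.

Each of the following conditions is expressed by a first-order formula:

- $y\in P_{S_i}(u)$ says that $y\in S_i$ and $\|u-y\|^2\le\|u-y'\|^2$ for all $y'\in S_i$.
- $(s,u)\in K_t$ says that $s\ge0$, $u\in B$, and there exist $y_i\in P_{S_i}(u)$ with $t=\sum_iw_i\|u-y_i\|^2$ and $s^2=\|u-\sum_iw_iy_i\|^2$.
- "$t\in D$ and $c<\gamma_j(t)$" says that some $(s,u)\in K_t$ has $c<u_j$ and is lexicographically at most every point of $K_t$.

By Fact 1, Lemma 2 therefore applies to each coordinate $\gamma_j$ of the bounded map $\gamma$. It follows that

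$$\sum_{k=0}^\infty\delta_k<\infty,\qquad\text{where }\ \delta_k:=\|\gamma(t_k)-\gamma(t_{k+1})\|. \tag{10}$$

*(ii) Comparison of steps with chords.* Take $u=\gamma(t_{k+1})$, a step $u\to u^+$ of length $\sigma:=\sigma(t_{k+1})\le s_{k+1}$, and $v=\gamma(t_k)$. Then $f(v)-f(u)=t_k-t_{k+1}$ and $\|v-u^+\|\le\delta_k+\sigma$. By (9) and a second use of Lemma 1,

$$s_k^2\le t_k-t_{k+1}\le(\delta_k+\sigma)^2-\sigma^2\le\delta_k^2+2\delta_ks_{k+1}\le\Big(2\delta_k+\frac{s_{k+1}}2\Big)^2. \tag{11}$$

Thus $2s_k\le4\delta_k+s_{k+1}$. Summing over $k=0,\dots,m$ and cancelling gives

$$\sum_{k=0}^m s_k\le4\sum_{k=0}^m\delta_k+s_{m+1}.$$

Since $s_{m+1}\to0$, we obtain

$$\sum_{k=0}^\infty s_k\le4\sum_{k=0}^\infty\delta_k<\infty. \tag{12}$$

So $(x^{(k)})$ is a Cauchy sequence. Its limit lies in $\bigcap_iS_i$ by Theorem 2. ∎

**Remark 1** (Idea behind the proof). A long step forces a large drop of $f$, by (9). At a marked point, $f$ can rise only slowly, by (5). The curve must therefore travel a comparable distance to climb back through the same levels. The term $s_{k+1}$ is absorbed by a summation that is also standard in KL arguments [5].

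**Remark 2** (Comparison with the KL route). That route also selects a semi-algebraic curve, inside the proof of the KL inequality. It then differentiates the objective along the curve, handles nonsmoothness, and constructs a concave desingularizing function. A separate argument converts the resulting inequality into an estimate for the iterates. Here the single line (11) replaces these stages. Critical values, jumps of $\gamma$, multivalued projections and finite termination need no separate treatment.

## 4. ON THE ROLE OF THE FEASIBILITY CONDITION

The proof of Theorem 4 uses (2) only to provide the ball $B$ and to show that the limit is feasible. Hence every bounded PPM sequence for nonempty closed semi-algebraic sets has finite length, even if the sets have no common point.

We recall from [4] the example needed for the applications.

**Example 1** (Closed cones). Let $S$ be a nonempty closed cone, not necessarily convex, and let $y\in P_S(x)$. The quadratic $\alpha\mapsto\|x-\alpha y\|^2$ attains its minimum over $[0,\infty)$ at $\alpha=1$, so $\langle x-y,y\rangle=0$. Hence $0\in\operatorname{Inc}(S)$, and every finite family of such cones satisfies (2).

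## 5. APPLICATIONS OF THEOREM 4 AND ITS PROOF

The bound in Lemma 2 does not depend on the coefficients of the polynomials. This yields an analogue for PPM of the uniform bound for gradient trajectories in [10]. For convex sets, a length bound whose constant depends only on the dimension is given in [17].

**Corollary 1** (Uniform length bound). *Under the assumptions of Theorem 4, suppose that each $S_i$ is described by at most $q$ polynomial conditions of degree at most $\ell$. There is a constant $C=C(n,p,q,\ell)$ such that, for every PPM sequence and every $z\in\bigcap_i\operatorname{Inc}(S_i)$,*

$$\sum_{k=0}^\infty\|x^{(k+1)}-x^{(k)}\|\le C\,\|x^{(0)}-z\|.$$

*Proof.* By (7), we may take $B$ with center $z$ and radius $R=\|x^{(0)}-z\|$. The descriptions of the sets have only finitely many possible logical forms, so it suffices to treat one form.

In the formulas of part (i), regard $z$, $R$, the weights and the coefficients of the defining polynomials as additional free variables. Fact 1 gives fixed polynomials in $(t,c)$ and these variables, whose signs decide whether $t\in D$ and $c<\gamma_j(t)$. Substituting values for the additional variables does not raise the degrees. Thus one number $N=N(n,p,q,\ell)$ serves in Lemma 2 for all $j$ and all data.

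Each $\gamma_j$ takes values in an interval of length $2R$. Hence (6) gives $\sum_k\delta_k\le4nNR$, and (12) proves the claim with $C=16nN$. ∎

The next statement contains both corollaries of [4].

**Corollary 2** (Matrix constraints). *In $\mathbb R^{m\times n}$ with the Frobenius norm, take any nonempty subfamily of the following three sets, where $a,r$ are nonnegative integers:*

- *the entrywise nonnegative matrices;*
- *the matrices with at most $a$ nonzero entries;*
- *the matrices of rank at most $r$.*

*From every $X^{(0)}$, PPM converges to a common point of the chosen sets. The length of the sequence is at most $C\|X^{(0)}\|_F$, where $C$ depends only on $m$ and $n$.*

*Proof.* The three sets are an orthant, a finite union of coordinate subspaces, and the common zero set of the minors of order $r+1$. All are closed semi-algebraic cones. Apply Example 1, Theorem 4 and Corollary 1 with $z=0$. For fixed $m$ and $n$, only finitely many distinct families occur. ∎
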